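# How Long Does Reflow Survive? Sharp Collapse Times and the Role of Optimal Transport

Claude

*Autonomous unpublished manuscript*

Reflow retrains a flow model on its own noise–sample pairs, and its samples degrade as the rounds go on. We determine how fast this can happen for nonlinear models trained with the actual flow-matching loss. Suppose that training starts within $\eta$ of a straight flow that generates the data exactly. If that flow is not the optimal transport, the worst-case number of rounds before a constant error is $\Theta(\log(1/\eta))$. If it is the optimal transport, the number is $\eta^{-1+o(1)}$ in dimension at least two. It rises to $\eta^{-2+o(1)}$ when the velocity is a gradient. The guarantees cover every uniformly smooth, compactly supported class of corrections and every optimizer that does not increase the loss. One-parameter models trained to global optimality attain them, and no fraction of inverted real data changes them. The cause is geometric: regenerating the pairs projects the model's error, and this projection is orthogonal exactly at optimal transport. Finally, we prove that with bounded latents a fixed analytic gradient network, once nearly straight, remains accurate for infinitely many rounds without real data.

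## 1. Introduction

A generative model trained repeatedly on its own output can lose the distribution it was meant to learn, a failure known as *model collapse* [4]. Reflow [2] runs such a loop deliberately. Each round regresses a velocity field on the chords that join the previous model's latents to its samples. Exact regression preserves the generated distribution and straightens the trajectories. With a real network, quality declines over the rounds [1, 2, 15], and Liu [3, §6] already raised this accumulation of error as a problem.

Three bodies of theory bear on it. The first treats self-consuming loops in which the latents are discarded, or regression models of them [5–8]. The second studies Reflow with exact regression, where no error arises [9–11]. The third controls a single round of training [12, 13]. Summing single-round bounds gives linear growth, but only if the error of each round is assumed to stay small.

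Zhu et al. [1] connected Reflow with model collapse. They proved geometric collapse for a linear denoising autoencoder and showed that real samples prevent it in that surrogate. They then proposed to train flows on a mixture of synthetic pairs and pairs obtained by inverting real data. A theory beyond the linear surrogate was left open. We address two questions about the flow algorithm itself:

*When does Reflow amplify its own errors, and how many rounds can it survive?*
*What property of a model prevents this?*

We work near a straight flow that generates the data, since this is the state Reflow is designed to reach. From an initial error $\eta$, the worst-case behavior is as follows.

| Straight flow and model | Error bound after $k$ rounds | Collapse time |
|---|---|---|
| Not optimal transport | $C^{k+1}\eta$ | $\Theta(\log(1/\eta))$ |
| Optimal transport, $d\ge2$ | $C\eta\sqrt k$ for $k\le\eta^{-p}$, any $p<1$ | $\eta^{-1+o(1)}$ |
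| Optimal transport, gradient velocities | $C\eta\sqrt k$ for $k\le\eta^{-p}$, any $p<2$ | $\eta^{-2+o(1)}$ |

All straight flows are exact one-step samplers, so transport optimality may seem irrelevant to generation. The table shows that it decides whether stability under self-training can be guaranteed.

**Contributions.**

- **Sharp collapse times.** We prove matching upper and lower bounds on all three collapse times, for every proportion of inverted real data (Theorem 3.3).
- **Mechanism.** Linearized Reflow composes an orthogonal projection with an oblique one. We compute its worst amplification factor (Proposition 3.4). At every non-optimal straight flow, some model containing the truth collapses to nearly a point mass (Theorem 3.5).
- **Mitigation.** A dimension-free inequality shows that regenerating the pairs dissipates the loss when the field is nearly straight and nearly curl-free (Lemma 3.6). It gives square-root error growth (Theorem 3.8) and, for analytic gradient networks, a bound uniform in the number of rounds (Theorem 3.9).

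## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\nabla$ for the spatial Jacobian, and $W_2$ for the quadratic Wasserstein distance. The latent law is $\mu=\mathcal N(0,I_d)$ unless stated otherwise, and the data law is $\nu$. Positive constants $c,C$ may change from line to line. They never depend on the round $k$ or on $\eta$.

### 2.1. Reflow with Synthetic and Real Pairs

A *field* is a smooth map $v:[0,1]\times\mathbb R^d\to\mathbb R^d$ with $\nabla v$ bounded. It is a *gradient field* if $\nabla v$ is symmetric. Let $\Phi^v_t$ be its flow and $\Psi^v_t=(\Phi^v_t)^{-1}$. Its generator is $T_v=\Phi_1^v$. The flow-matching loss on a pair $(z,x)$ is

$$\ell_v(z,x)=\int_0^1\big\|v\big(t,(1-t)z+tx\big)-(x-z)\big\|^2dt .$$

Real-data Augmented Reflow [1] uses synthetic pairs $(z,T_vz)$, $z\sim\mu$, in proportion $\lambda\in[0,1]$. The remaining pairs are $(T_v^{-1}x,x)$ with $x\sim\nu$. Plain Reflow is the case $\lambda=1$. Both kinds of pair lie on the graph of $T_v$, so the loss of a new field $v'$ is

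$$\mathcal L(v'\mid v)=\int\ell_{v'}(z,T_vz)\,d\mu_v(z),\qquad \mu_v=\lambda\mu+(1-\lambda)(T_v^{-1})_\#\nu. \tag{1}$$

The *self-loss* $\mathcal E(v)=\mathcal L(v\mid v)$ vanishes exactly when the trajectories of $v$ have constant velocity.

### 2.2. Straight Flows and Optimal Transport

For a smooth map $T:\mathbb R^d\to\mathbb R^d$, put

$$Y_t(z)=(1-t)z+tT(z),\qquad A=\nabla T-I,\qquad J_t=\nabla Y_t=I+tA .$$

We call $T$ a *straight generator* if $J_t$ and $J_t^{-1}$ are bounded on $[0,1]\times\mathbb R^d$ and all derivatives of $T$ grow at most polynomially. By Hadamard's inverse function theorem, each $Y_t$ is then a diffeomorphism. The relation $u(t,Y_tz)=Tz-z$ defines a field $u$ with $T_u=T$ and

$$I-t\nabla u(t,Y_tz)=J_t(z)^{-1}. \tag{2}$$

Throughout, we fix a straight generator $T$ with $T_\#\mu=\nu$, together with its field $u$.

The map $T$ is the quadratic optimal transport if and only if $A$ is symmetric everywhere. Indeed, a symmetric $J_t$ is positive definite by continuity from $J_0=I$. So symmetry holds exactly when $T$ is the gradient of a convex function, which is Brenier's criterion [18]. In that case $u$ is a gradient field.

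The non-optimal case matters. Two rectifications already give a straight flow for a broad class of log-concave targets [11], while the map produced by the first one is in general not optimal [9, 17].

## 3. Theoretical Analysis of Collapse Times

All proofs are in Appendix B.

### 3.1. Problem Setup and Main Result

**Definition 3.1 (Smooth class).** A *smooth class* $\mathcal V$ is a set of fields $u+w$ such that the corrections $w$ vanish outside a common bounded set and, for each $m$, are uniformly bounded in $C^m$.

For example, $w$ may be a fixed cutoff function times a network of any given depth, with smooth activations and bounded weights. We assume neither convexity nor finite dimension.

**Definition 3.2 (Runs and collapse time).** A *run* is a sequence of fields $v_0,v_1,\dots$ with

$$\mathcal L(v_{k+1}\mid v_k)\le\mathcal L(v_k\mid v_k)\quad\text{for all }k. \tag{3}$$

It is an *exact run on a model* $\mathcal F$ if $v_0\in\mathcal F$ and $v_{k+1}$ is the unique minimizer of $\mathcal L(\cdot\mid v_k)$ over $\mathcal F$. Write $T_k=T_{v_k}$, $\nu_k=(T_k)_\#\mu$ and $\mathcal E_k=\mathcal E(v_k)$.

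Given $\mathcal V$ and a tolerance $\Delta>0$, the *collapse time* $\tau(\eta)$ is the least $k$ for which some run in $\mathcal V$ has $\|v_0-u\|_\infty\le\eta$ and $W_2(\nu_k,\nu)>\Delta$. We define $\tau_\nabla(\eta)$ in the same way, allowing only runs of gradient fields.

Condition (3) covers exact minimization and any warm-started optimizer that does not increase the loss. It also covers online schemes that regenerate the pairs after each descent step.

**Theorem 3.3 (Collapse times).** *For every straight generator $T$ there are a smooth class $\mathcal V_0$ and $\Delta_0>0$ with the following property. For every smooth class $\mathcal V\supseteq\mathcal V_0$, every $\Delta\in(0,\Delta_0]$ and every $\lambda\in[0,1]$, as $\eta\to0$:*

*(a) If $T$ is not optimal, then $\tau(\eta)=\Theta(\log(1/\eta))$.*

*(b) If $T$ is optimal and $d\ge2$, then $\tau(\eta)=\eta^{-1+o(1)}$.*

*(c) If $T$ is optimal, then $\tau_\nabla(\eta)=\eta^{-2+o(1)}$.*

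*The lower bounds hold for every smooth class and every $\Delta>0$. The upper bounds are attained by exact runs on one-parameter models.*

In dimension one, every straight generator is optimal and every field is a gradient. Cases (a) and (b) therefore cannot be seen in a scalar analysis.

### 3.2. Model Collapse away from Optimal Transport

Let $H=L^2([0,1];\mathbb R^d)$. We read a correction $w$ along the line from $z$ by setting $w_z(t)=w(t,Y_tz)$. This identifies $w$ with an element of $L^2(\mu;H)$. Define

$$(P_zf)(t)=J_t^{-1}J_1\int_0^1J_r^{-1}f(r)\,dr,\qquad (Pw)_z=P_zw_z . \tag{4}$$

To first order, a model with error $w$ produces regression labels that differ from $u$ by $Pw$.

Since $\frac{d}{dt}(tJ_t^{-1})=J_t^{-2}$, the operator $P_z$ is a projection. Its range is $U_z$ and its kernel is $V_z^\perp$, where

$$U_z=\{t\mapsto J_t^{-1}\xi:\xi\in\mathbb R^d\},\qquad V_z=\{t\mapsto J_t^{-\top}\xi:\xi\in\mathbb R^d\}.$$

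Comparing values and derivatives at $t=0$ shows that $U_z=V_z$ if and only if $A(z)$ is symmetric. Hence **$P$ is orthogonal if and only if $T$ is optimal**. A projection that is not orthogonal has norm greater than one.

**Proposition 3.4 (Amplification factor).** *Let $W$ be a finite-dimensional space of compactly supported fields. For every $\lambda$, one exact round on $u+W$ is a smooth map near its fixed point $u$. Its derivative there is $\Pi_WP|_W$, where $\Pi_W$ is the orthogonal projection onto $W$.*

*If $T$ is optimal, this derivative is symmetric with spectrum in $[0,1]$. Otherwise, the supremum of its spectral radius over all $W$ is*

$$\kappa=\tfrac12\big(1+\sup_z\|P_z\|\big)>1 .$$

*Adding one suitable feature to any given $W$ brings the spectral radius arbitrarily close to $\kappa$.*

The instability thus occurs in ordinary least squares with a correctly specified model. In a nonlinear model it can continue until almost no diversity is left.

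**Theorem 3.5 (Collapse toward a point).** *Suppose that $T$ is not optimal. For every $x_*\in\mathbb R^d$ and $\Delta>0$ there is a smooth one-parameter model $\{v^s:0\le s\le\sigma\}$ with $v^0=u$ and the following property. For every $\lambda$, even one that changes between rounds, the exact run from $v^\eta$, $0<\eta\le\sigma$, satisfies*

$$W_2(\nu_0,\nu)\le C\eta,\qquad W_2(\nu_k,\delta_{x_*})\le\Delta\quad\text{for all }k\ge C\log(2/\eta).$$

*The training loss is at most $\Delta$ in every round.*

Here the corrections are not compactly supported. The model contains the truth, the data are infinite, and both optimization and integration are exact.

This does not contradict Proposition 3.4 of [1]. In that surrogate, real samples are paired with fresh noise and supply labels that do not depend on the model. Inverted pairs only change the weight $\mu_v$ in (1).

*Remark (Time sampling).* Suppose that $t$ is drawn from a continuous positive density $q$, as with the U-shaped schedule of [25]. The operator $P_z$ is unchanged, but $H$ now carries the weight $q$. Orthogonality then requires $J_t^{-\top}/q(t)=J_t^{-1}M$ for a constant matrix $M$. Taking determinants forces $q$ to be constant. By the proof of Proposition 3.4, every non-uniform $q$ therefore admits unstable linear models, even at optimal transport.

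### 3.3. Mitigating Collapse by Removing Curl

Define the *defect* of a field at $(t,y)$ by

$$e_v=\|\nabla v-\nabla v^\top\|+\|\nabla\Psi^v_t-I+t\nabla v\| .$$

The first term measures curl. The second vanishes for straight flows, by (2). The next lemma is a nonlinear Pythagorean inequality for the step that replaces an old endpoint $x$ by the model's own endpoint $T_vz$.

**Lemma 3.6 (Regeneration dissipates the loss).** *Let $\|\nabla v\|\le K$ and $z,x\in\mathbb R^d$. Suppose that $e_v\le\varepsilon\le e^{-K}/(6+2K)$ at all points $(t,(1-t)z+tx')$ with $t\in[0,1]$ and $x'$ on the segment $[T_vz,x]$. Then*

$$\ell_v(z,x)\ \ge\ (1-4e^K\varepsilon^2)\,\ell_v(z,T_vz)+\tfrac14e^{-K}\|x-T_vz\|^2 . \tag{5}$$

A first consequence needs no compact support and has no dependence on dimension.

**Corollary 3.7.** *Let $\lambda=1$, and let $\mu$ be any law with finite second moment, possibly an empirical one. If a run satisfies $\|\nabla v_k\|\le K$ and $e_{v_k}\le\varepsilon\le e^{-K}/(6+2K)$ everywhere for all $k$, then*

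$$W_2(\nu_k,\nu_0)^2\le4e^K\,k\,\exp(8e^K\varepsilon^2k)\,\mathcal E_0 .$$

In a smooth class, the defect can be controlled from the initial condition alone.

**Theorem 3.8 (Growth of the error).** *Fix a smooth class. For all sufficiently small $\eta$, the following hold for every $\lambda$ and every run in the class. The constants and the threshold on $\eta$ may depend on $p$.*

*(a) If $\|v_0-u\|_\infty\le\eta$, then $W_2(\nu_k,\nu)\le C^{k+1}\eta$ for all $k$.*

*(b) If in addition $T$ is optimal and $p<1$, then $\mathcal E_k\le C\eta^2$ and $W_2(\nu_k,\nu)\le C\eta\sqrt k$ for $1\le k\le\eta^{-p}$.*

*(c) If the $v_k$ are gradient fields, $\mathcal E_0\le\eta^2$ and $p<2$, then $\mathcal E_k\le C\eta^2$ and $W_2(\nu_k,\nu_0)\le C\eta\sqrt k$ for $k\le\eta^{-p}$.*

The bounds on $\mathcal E_k$ say that the flow stays nearly straight throughout, so fast sampling is retained.

The model that attains Theorem 3.3(c) is chosen with knowledge of $\eta$. A fixed analytic gradient architecture does better.

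**Theorem 3.9 (No collapse for analytic gradient networks).** *Let $\lambda=1$, and let $\mu$ be the Gaussian conditioned on a ball. Let $v_\theta=\nabla_y\varphi(\theta,t,y)$, where $\varphi$ is real-analytic near $\mathbb R^n\times[0,1]\times\mathbb R^d$ and $\sup_{t,y}\|\nabla v_\theta\|$ is locally bounded in $\theta$. For each compact $\Theta\subset\mathbb R^n$ there are $\omega,\eta_0,C>0$ with the following property.*

*Let $v_k=v_{\theta_k}$ be a run with $\theta_k\in\Theta$, in which each $\theta_{k+1}$ is a stationary point of $\theta\mapsto\mathcal L(v_\theta\mid v_k)$. If $\mathcal E_0\le\eta_0$, then $\mathcal E_k$ decreases to zero, $T_k$ converges in $L^2(\mu)$, and*

$$\sup_{k\ge0}W_2(\nu_k,\nu_0)\le C\,\mathcal E_0^{\,\omega}.$$

The theorem has content when the architecture contains a straight flow. An example is an analytic optimal $u$ plus the gradient of a tanh, SiLU or GELU multilayer perceptron. Neither real data nor global optimization is required.

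## 4. An Exactly Solvable Example

The instability appears even when only the output bias is trained. Take a planar version of the Gaussian task in [1], from $\mathcal N(0,I)$ to $\mathcal N(0,5I)$, and identify $\mathbb R^2$ with $\mathbb C$. For $|\vartheta|<\pi$, let

$$\zeta=\log\sqrt5+i\vartheta,\qquad a=e^\zeta-1,\qquad Tz=e^\zeta z,\qquad u(t,y)=\frac{ay}{1+ta}.$$

Each of these flows is straight and generates the data exactly. Only $\vartheta=0$ is optimal.

Consider the model $u+b$ with $b\in\mathbb C$. Since $\int_0^1(1+ta)^{-1}dt=\zeta/a$, its generator is $e^\zeta z+\delta$ with $\delta=e^\zeta\zeta b/a$. On the chord of any of its pairs, the label minus $u$ equals $\delta/(1+ta)$, whatever $z$ is. The new bias is the time average of this quantity, so

$$b_{k+1}=\Big(\frac{\zeta/2}{\sinh(\zeta/2)}\Big)^2b_k . \tag{6}$$

This recursion is exact for every latent law, every finite set of pairs and every real-data fraction.

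| Rotation $\vartheta$ | $0$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ |
|---|---|---|---|---|
| $W_2(\nu_{k+1},\nu)/W_2(\nu_k,\nu)$ | 0.948 | 0.996 | 1.161 | 1.513 |

**Takeaway.** Two perfect one-step samplers of the same data can behave in opposite ways under Reflow. One corrects a bias and the other amplifies it without bound. The example also shows that Theorem 3.9 fails without the gradient assumption: the straight flow $b=0$ has arbitrarily small perturbations that grow to a fixed size.

## 5. Conclusion

Near a straight flow, the worst-case stability of Reflow is governed by curl. A non-optimal flow can amplify errors exponentially. At optimal transport, errors grow at most like $\sqrt k$ over a polynomial horizon, and a gradient parameterization squares that horizon. Inverted real data leaves these rates unchanged, although it may improve constants or finite-sample behavior. The results suggest using gradient velocities and uniform time sampling when many rounds are planned.

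The analysis has limits. It concerns smooth, nearly straight flows with exact integration, so it does not cover the curved first round or stochastic inversion. Apart from Corollary 3.7 and Section 4, it uses population losses and its constants depend on dimension. The collapse times are worst cases over models. We have not measured how strongly image architectures excite the unstable directions.

## A. Related Work

### A.1. Model Collapse and Real Data

Bertrand et al. [5] prove local stability of likelihood retraining when enough real data is present. Gerstgrasser et al. [7] obtain bounded error by accumulating data. In both settings, real samples provide a target that does not depend on the model. Inverted pairs, used for flows in [1, 14, 15], do not. The method of [15] also perturbs the inverted latents, which our analysis does not cover.

### A.2. Rectified Flow and Optimal Transport

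Liu [3] introduced gradient-constrained rectification as a way to compute optimal transport, and Hertrich et al. [9] showed that it can fail at that task. We use the same constraint to obtain stability under approximation.

Kornilov et al. [16] show that, for exactly straight optimal fields, flow matching is equivalent to the dual transport problem. This is the closest antecedent of Lemma 3.6 and corresponds to $\varepsilon=0$. Our arguments need the extension to fields that are neither straight nor gradients, with an error quadratic in $\varepsilon$.

Roy et al. [13] analyze self-distillation with the interpolants held fixed, so the operator $P$ does not arise. Nath et al. [26] study stability for flow-map objectives such as MeanFlow.

### A.3. Bootstrapping with Function Approximation

Our viewpoint comes from temporal-difference learning. There, divergence with a realizable linear model is due to Baird [19], and divergence along a one-parameter nonlinear model to Tsitsiklis and Van Roy [20]. Oblique projections appear in [21], and a symmetry condition restores descent in [22]. The summation that ends the proof of Theorem 3.9 is the standard finite-length argument [23].

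## B. Proofs

### B.1. Proof of Proposition 3.4

Let $w$ be compactly supported and $v=u+\rho w$. The matrix $J_t$ is the fundamental solution of the linearized ODE along $Y_tz$. Variation of constants gives

$$T_vz=Tz+\rho\delta+O(\rho^2),\qquad \delta=J_1\int_0^1J_t^{-1}w_z(t)\,dt .$$

Put $x=T_vz$ and $y_t=(1-t)z+tx$. By (2), $(x-z)-u(t,y_t)=\rho J_t^{-1}\delta+O(\rho^2)$. Therefore

$$\begin{aligned}(x-z)-u(t,y_t)&=\rho\,(P_zw_z)(t)+O(\rho^2),\\ v(t,y_t)-(x-z)&=\rho\,\big((I-P_z)w_z\big)(t)+O(\rho^2).\end{aligned} \tag{7}$$

The remainders are uniform and vanish for $z$ outside a bounded set.

An exact round regresses the first line of (7) on $W$. The normal equations depend smoothly on $v$. At $v=u$ we have $\mu_v=\mu$, the Gram matrix is that of $W$ in $L^2(\mu;H)$, and the right-hand side is zero. Hence the derivative is $\Pi_WP|_W$. If $P$ is orthogonal, this compression is symmetric with spectrum in $[0,1]$.

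In general, write $w=f+g$ with $f\in\operatorname{ran}P$ and $g\perp\operatorname{ran}P$. Then $Pw=f+Bg$, where $B$ is the restriction of $P$ to $(\operatorname{ran}P)^\perp$. It follows that $\|P\|^2=1+\|B\|^2$ and $\langle w,Pw\rangle=\|f\|^2+\langle f,Bg\rangle$. Over real or complex unit vectors,

$$\sup|\langle w,Pw\rangle|=\max_{r_1^2+r_2^2=1}\big(r_1^2+\|B\|r_1r_2\big)=\tfrac12(1+\|P\|)=\kappa .$$

Every eigenvalue of a compression has the form $\langle w,Pw\rangle$ with $\|w\|=1$, so its modulus is at most $\kappa$.

Conversely, by density there is a real, smooth, compactly supported unit vector $w$ with $\langle w,Pw\rangle$ arbitrarily close to $\kappa$. Put $w^j_z=\sqrt2\cos(jz_1)w_z$. By the Riemann–Lebesgue lemma, $w^j\to0$ weakly, $\|w^j\|\to1$ and $\langle w^j,Pw^j\rangle\to\langle w,Pw\rangle$. The matrix of the compression to $W+\mathbb Rw^j$ therefore tends to a block-diagonal matrix with eigenvalue $\langle w,Pw\rangle$. Continuity of eigenvalues finishes the proof. □

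### B.2. Exact Runs on One-Parameter Models

Let $T^s=T+sh$, $0\le s\le\sigma$, be straight generators, with $h\not\equiv0$ and with $(J^s_t)^{-1}$ bounded uniformly in $s$. A superscript $s$ marks the objects associated with $T^s$. The data law remains $\nu$.

Let $w^s(t,y)$ be smooth in $(s,t,y)$ and supported in a fixed bounded set. Read it along the lines of $T^s$, and let $\langle\cdot,\cdot\rangle_s$ be the inner product of $L^2(\mu_{u^s};H)$. Define

$$\alpha(s)=-\big\langle(I-P^s)w^s,\,(J^s)^{-1}h\big\rangle_s,\qquad \beta(s)=\big\langle(I-P^s)w^s,\,w^s\big\rangle_s .$$

**Lemma B.1.** *There are $c_0,C_0>0$, independent of $\lambda$, with the following property. Let $\|\rho\|_{C^2[0,\sigma]}\le c_0$ and $v^s=u^s+\rho(s)w^s$. Then $r\mapsto\mathcal L(v^r\mid v^s)$ has a unique minimizer $s^+\in[0,\sigma]$. If*

$$G(s):=\rho(s)\alpha(s)-\rho(s)\rho'(s)\beta(s)-C_0\rho(s)^2\ge0,$$

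*then $s^+\ge\min\{\sigma,\ s+c_0G(s)\}$. Moreover, $\mathcal E(v^s)\le C_0\rho(s)^2$ and $\|T_{v^s}-T^s\|_\infty\le C_0|\rho(s)|$.*

*Proof.* Consider the function of four real variables

$$\Lambda(r,b';s,b)=\mathcal L(u^r+b'w^r\mid u^s+bw^s),\qquad r,s\in[0,\sigma],\quad |b|,|b'|\le1 .$$

Write the real pairs of a field $v$ as $(T_v^{-1}Tz,Tz)$ with $z\sim\mu$. Then $\Lambda$ is a Gaussian integral whose integrand has parameter derivatives of polynomial growth. Hence $\Lambda$ is smooth. It is affine in $\lambda$, so the compactness arguments below are uniform in $\lambda$.

Differentiating $u^s(t,Y^s_tz)=T^sz-z$ in $s$ and using (2) gives

$$(\partial_su^s)(t,Y^s_tz)=(J^s_t)^{-1}h(z). \tag{8}$$

Let $f_s(r)=\Lambda(r,\rho(r);s,\rho(s))$ and $f^0_s(r)=\Lambda(r,0;s,0)$. If $f^0_s(r)=0$, the lines of $T^s$ solve the ODE of $u^r$, so $r=s$. By (8), $(f^0_s)''(s)=2\|(J^s)^{-1}h\|_s^2>0$. Compactness gives $m,r_0>0$ such that $(f_s^0)''\ge2m$ for $|r-s|\le r_0$ and $f^0_s\ge2m$ for $|r-s|\ge r_0$.

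We have $\|f_s-f_s^0\|_{C^2}\le C\|\rho\|_{C^2}$. For small $c_0$, it follows that $m\le f_s''\le M$ for $|r-s|\le r_0$, with $M$ a constant, and that $f_s(r)>f_s(s)$ for $|r-s|\ge r_0$. The minimizer is therefore unique. If $f_s'(s)\le0$, it satisfies $s^+\ge\min\{\sigma,\ s-f_s'(s)/M\}$.

Both $\partial_r\Lambda$ and $\partial_{b'}\Lambda$ vanish at $(s,0;s,0)$. We expand them at $(s,b;s,b)$ to first order in $b$, using (8) and the second line of (7) for $T^s$. This gives

$$\partial_r\Lambda=-2b\,\alpha(s)+O(b^2),\qquad \partial_{b'}\Lambda=2b\,\beta(s)+O(b^2).$$

Thus $f_s'(s)=-2\rho\alpha+2\rho\rho'\beta+O(\rho^2)\le-2G(s)$ for a suitable $C_0$, which proves the bound on $s^+$. The last two claims follow from (7) and the expansion of $T_v$ that precedes it. □

We now construct corrections with $\alpha>0$. Let $Q^s_z$ be the orthogonal projection of $H$ onto $V_z^s$, and let $\Omega^s=A^s-(A^s)^\top$. Writing $J$ for $J^s_t(z)$, define

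$$n^s_z=(I-Q^s_z)\big[J^{-1}h(z)\big]=-(I-Q_z^s)\big[tJ^{-1}\Omega^sJ^{-\top}h(z)\big]. \tag{9}$$

The equality holds because $J^{-\top}h\in V^s_z$ and $J^{-1}-J^{-\top}=-tJ^{-1}\Omega^sJ^{-\top}$. The function $n$ is smooth in $(s,t,z)$ and satisfies

$$P^s_zn^s_z=0,\qquad \langle n_z^s,J^{-1}h\rangle_H=\|n_z^s\|_H^2. \tag{10}$$

The last bracket in (9) vanishes at $t=0$ and has derivative $\Omega^sh$ there. No nonzero element of $V^s_z$ vanishes at $t=0$. Hence $n^s_z\ne0$ whenever $\Omega^s(z)h(z)\neq0$.

### B.3. Proof of Theorem 3.5

Choose $z_0$ with $\Omega^0(z_0)\ne0$. After an arbitrarily small change of $x_*$, which we absorb into $\Delta$, we have $\Omega^0(z_0)(x_*-Tz_0)\ne0$. Take $h=x_*-T$, and choose $\sigma<1$ with $(1-\sigma)W_2(\nu,\delta_{x_*})\le\Delta/2$. Then

$$T^s=(1-s)T+sx_*,\qquad J^s_t=(1-ts)\,J_{t(1-s)/(1-ts)},\qquad \Omega^s=(1-s)\Omega^0 .$$

So Lemma B.1 applies, and $n^s_{z_0}\ne0$ for all $s\le\sigma$.

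Let $\chi\ge0$ be a smooth bump function with $\chi(z_0)>0$, and put $w^s_z=-\chi(z)n^s_z$. By (10) and compactness,

$$\alpha(s)=\int\chi\,\|n^s_z\|_H^2\,d\mu_{u^s}\ge c$$

uniformly in $s$ and $\lambda$. Take $\rho(s)=\rho_0s$ with $\rho_0>0$ small and fixed. Then $v^0=u$ and $G(s)\ge cs$. The parameters of the exact run therefore satisfy

$$s_{k+1}\ge\min\{\sigma,(1+c)s_k\}. \tag{11}$$

From $s_0=\eta$, they reach $\sigma$ within $C\log(2/\eta)$ rounds and stay there. By Lemma B.1, $W_2(\nu_0,\nu)\le C\eta$, the final distance to $\delta_{x_*}$ is at most $\Delta/2+C_0\rho_0$, and every training loss is at most $C_0\rho_0^2$. Taking $\rho_0$ small enough proves the theorem. □

### B.4. Upper Bounds in Theorem 3.3

In each case we choose a compactly supported $h$ with $\int h\,d\mu\ne0$, and take $\sigma$ small enough for Lemma B.1 to apply. Then $\{u^s+bw^s:0\le s\le\sigma,\ |b|\le1\}$ is a smooth class, which we include in $\mathcal V_0$. We also have $\|v^s-u\|_\infty\le C(s+|\rho(s)|)$.

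Comparing means gives

$$W_2\big((T_{v^\sigma})_\#\mu,\nu\big)\ge\sigma\Big\|\int h\,d\mu\Big\|-C_0|\rho(\sigma)| .$$

We take $\Delta_0\le\frac\sigma2\|\int h\,d\mu\|$. For small $\rho$, it then suffices to bound the time at which the run reaches $\sigma$.

**(a)** Take $z_0$ and $\chi$ as in Section B.3. Let $h=\chi\xi$, where $\xi\in\mathbb R^d$ satisfies $\Omega^0(z_0)\xi\ne0$. For small $\sigma$ we have $\Omega^s(z_0)h(z_0)\ne0$ on $[0,\sigma]$. The choices of $w^s$ and $\rho$ from Section B.3 again give (11). Starting at $s_0=c\eta$ yields $\tau(\eta)\le C\log(1/\eta)$.

**(b)** Take $h=\chi e_1$ for a nonzero bump function $\chi\ge0$. Since $T$ is optimal, $\Omega^s=s\Omega$ with $\Omega=\nabla h-\nabla h^\top$. The second coordinate of $\Omega h$ is $-\chi\,\partial_2\chi$, which is nonzero at some point $z_0$.

By (9), $w^s=-n^s/s$ extends smoothly to $s=0$. The argument after (10), with $\Omega$ in place of $\Omega^s$, shows that $w^s_{z_0}\ne0$ on all of $[0,\sigma]$. Hence $\alpha(s)=s\|w^s\|_s^2\ge cs$.

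Let $\rho$ be a small positive constant. There is $C_1$ such that $G(s)\ge c\rho s$ for $s\ge C_1\rho$. Start at $s_0=C_1\rho$, with $\rho=c\eta$ chosen so that $\|v^{s_0}-u\|_\infty\le\eta$. Then $s_{k+1}\ge\min\{\sigma,(1+c\eta)s_k\}$, so $\tau(\eta)\le C\eta^{-1}\log(1/\eta)$.

**(c)** Let $\psi\ge0$ be a nonzero bump function supported in $\{z_1>0\}$. Take $h=\nabla\psi$ and $w^s(t,y)=t\nabla\psi(y)$. Gaussian integration by parts gives $\int h\,d\mu=\int z\psi\,d\mu\ne0$. Every $T^s$ is optimal between its marginals, so every $v^s$ is a gradient field.

Now $P^s$ is orthogonal, and $(J^s)^{-1}h$ lies in its range. Hence $\alpha=0$ and $\beta=\|(I-P^s)w^s\|_s^2$. The correction $w^s$ is nonzero but vanishes at $t=0$, so it is not in the range of $P^s$. Thus $\beta\ge c$.

Fix $M$ with $M\beta\ge C_0+1$ on $[0,\sigma]$, and let $\rho(s)=c\eta e^{-Ms}$. Then $G\ge\rho^2\ge c\eta^2$. The run from $s_0=0$ reaches $\sigma$ within $C\eta^{-2}$ rounds. □

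### B.5. Proofs of Lemma 3.6 and Corollary 3.7

Write $\Psi=\Psi^v$, $y_t=(1-t)z+tx$ and $r_t=v(t,y_t)-(x-z)$. The transport equation $\partial_t\Psi+\nabla\Psi\,v=0$ gives $\frac d{dt}\Psi_t(y_t)=-\nabla\Psi_t(y_t)r_t$. Hence

$$T_v^{-1}x-z=-\int_0^1\nabla\Psi_t(y_t)\,r_t\,dt . \tag{12}$$

Direct differentiation gives $\nabla_x\ell_v=-2\int_0^1(I-t\nabla v)^\top r_t\,dt$. Combining the two yields the exact identity

$$\nabla_x\ell_v(z,x)=2(T_v^{-1}x-z)+2\int_0^1\big[\nabla\Psi_t-(I-t\nabla v)^\top\big](t,y_t)\,r_t\,dt . \tag{13}$$

The bracket has norm at most $e_v$.

Put $a=e^{-K}$. The singular values of $\nabla\Psi_t$ lie in $[a,1/a]$, and $x\mapsto\sqrt{\ell_v(z,x)}$ is $(1+K)$-Lipschitz. Together with (12), these facts give a crude bound that needs no assumption on the defect:

$$\|x-T_vz\|^2+\ell_v(z,T_vz)\le C_K\,\ell_v(z,x). \tag{14}$$

Now assume the hypothesis of the lemma. Along each chord in that hypothesis, the symmetric matrix $S=I-\frac t2(\nabla v+\nabla v^\top)$ is within $\varepsilon$ of $\nabla\Psi_t$. Its eigenvalues therefore have modulus at least $a-\varepsilon$. Since $S=I$ at $t=0$, continuity gives $S\succeq(a-\varepsilon)I$. At $t=1$ we conclude that $\xi^\top\nabla(T_v^{-1})\xi\ge(a-2\varepsilon)\|\xi\|^2$ on the segment $[T_vz,x]$.

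Let $\delta=x-T_vz$, $x_s=T_vz+s\delta$ and $\ell_0=\ell_v(z,T_vz)$. By (13) and Cauchy–Schwarz, for $0\le s\le1$,

$$\frac d{ds}\ell_v(z,x_s)\ge2(a-2\varepsilon)s\|\delta\|^2-2\varepsilon\|\delta\|\Big(\sqrt{\ell_0}+(1+K)s\|\delta\|\Big).$$

Integrating and using $(3+K)\varepsilon\le a/2$, we obtain

$$\ell_v(z,x)-\ell_0\ge\frac a2\|\delta\|^2-2\varepsilon\|\delta\|\sqrt{\ell_0}\ge\frac a4\|\delta\|^2-\frac{4\varepsilon^2}a\ell_0 .$$

This is (5).

For the corollary, and in the rest of the appendix, let $D_k=\|T_{k+1}-T_k\|_{L^2(\mu)}$. Apply (5) with $v=v_{k+1}$ and $x=T_kz$, integrate, and use (3). Since $4e^K\varepsilon^2\le\frac12$, this gives

$$\mathcal E_{k+1}+\tfrac a4D_k^2\le\exp(8e^K\varepsilon^2)\,\mathcal E_k .$$

By induction, $\mathcal E_k+\frac a4\sum_{j<k}D_j^2\le\exp(8e^K\varepsilon^2k)\mathcal E_0$. Finally, $W_2(\nu_k,\nu_0)^2\le k\sum_{j<k}D_j^2$. □

### B.6. Proof of Theorem 3.8 and of the Lower Bounds in Theorem 3.3

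We use the following form of the Gagliardo–Nirenberg inequality. If a family of functions on a bounded Lipschitz domain is bounded in every $C^m$, then for each $\gamma\in(0,1)$ its members satisfy

$$\|f\|_{C^1}\le C_\gamma\|f\|_{L^2}^\gamma . \tag{15}$$

**Step 1: uniform bounds.** Choose a ball $B$ such that the lines $Y_tz$ with $z\notin B$ avoid the common support of the corrections. For such $z$ and all $v,v'\in\mathcal V$, we have $\Phi^v_tz=Y_tz$ and $\ell_{v'}(z,T_vz)=0$. By the variational equations, $\Phi^v-Y$ and $\Psi^v-Y^{-1}$ are bounded in every $C^m$, uniformly over $\mathcal V$. They vanish outside a fixed bounded set.

With $R_v=T^{-1}\circ T_v$, and writing $\mu$ also for the Gaussian density, the density of $\mu_v$ is

$$\lambda\mu+(1-\lambda)(\mu\circ R_v)\det\nabla R_v .$$

It is comparable to $\mu$, uniformly in $v$ and $\lambda$, and equals $\mu$ outside $B$. By (15),

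$$\Big\|\log\frac{d\mu_{v_{k+1}}}{d\mu_{v_k}}\Big\|_\infty\le C\|T_{k+1}-T_k\|_{C^1}\le CD_k^\gamma . \tag{16}$$

Integrating (14) against $\mu_{v_k}$ and using (3) gives

$$\mathcal E_{k+1}+D_k^2\le C\mathcal E_k . \tag{17}$$

If $\|v_0-u\|_\infty\le\eta$, then $\ell_{v_0}(z,Tz)\le\eta^2$. So (14) gives $\mathcal E_0\le C\eta^2$ and $\|T_0-T\|_\infty\le C\eta$. Iterating (17) proves part (a).

**Step 2: controlling the defect.** Fix $v\in\mathcal V$. Let $x=T_vz$, $y_t=(1-t)z+tx$ and $\Phi=\Phi^v$. Grönwall's inequality gives

$$\sup_t\|\Phi_tz-y_t\|^2+\int_0^1\|v(t,\Phi_tz)-(x-z)\|^2dt\le C\ell_v(z,x). \tag{18}$$

The second term of $e_v$ is $\|\nabla g\|$, where $g(t,y)=\Psi^v_t(y)-y+tv(t,y)$. We have

$$g(t,\Phi_tz)=(y_t-\Phi_tz)+t\big[v(t,\Phi_tz)-(x-z)\big]. \tag{19}$$

Hence $g$ has bounded support and $\|g\|^2_{L^2}\le C\mathcal E(v)$. By (15), $\|\nabla g\|_\infty\le C\mathcal E(v)^{\gamma/2}$. Thus

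$$\sup e_v\le C\mathcal E(v)^{\gamma/2}\qquad\text{if $v$ is a gradient field.} \tag{20}$$

For a general $v$, write

$$(v-u)(t,\Phi_tz)=\big[v(t,\Phi_tz)-(x-z)\big]+[x-Tz]+\big[u(t,Y_tz)-u(t,\Phi_tz)\big].$$

By (18), $\|v-u\|_{L^2}\le C\big(\mathcal E(v)^{1/2}+\|T_v-T\|_{L^2(\mu)}\big)$. When $T$ is optimal, the curl term of $e_v$ is at most $2\|\nabla(v-u)\|$. So (15) gives

$$\sup e_v\le C\big(\mathcal E(v)^{1/2}+\|T_v-T\|_{L^2(\mu)}\big)^\gamma\qquad\text{if $T$ is optimal.} \tag{21}$$

**Step 3: one round.** Let $\varepsilon_k=\sup e_{v_k}$, and suppose that $\varepsilon_{k+1}$ is below the threshold of Lemma 3.6. Integrate (5), with $v=v_{k+1}$ and $x=T_kz$, against $\mu_{v_k}$. By (3) and (16),

$$\mathcal E_{k+1}+cD_k^2\le\exp\big(C_1(\varepsilon_{k+1}^2+D_k^\gamma)\big)\,\mathcal E_k . \tag{22}$$

**Step 4: induction.** Let $N=\eta^{-p}$, where we may assume $p>0$, and put $\Gamma_k=C_1\sum_{j<k}(\varepsilon_{j+1}^2+D_j^\gamma)$. We claim that, for every $k\le N$, we have $\Gamma_k\le1$ and $\varepsilon_1,\dots,\varepsilon_k$ are below the threshold. This is trivial for $k=0$.

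Assume the claim for $k$, with $k+1\le N$. Iterating (22) gives $\mathcal E_j+c\sum_{i<j}D_i^2\le e\,\mathcal E_0$ for $j\le k$. One application of (17) extends this by a round. So for all $j\le k+1$,

$$\mathcal E_j+\sum_{i<j}D_i^2\le C\eta^2,\qquad \|T_j-T_0\|_{L^2(\mu)}\le C\eta\sqrt j , \tag{23}$$

with $C$ independent of $k$. Hölder's inequality gives $\sum_{i\le k}D_i^\gamma\le CN^{1-\gamma/2}\eta^\gamma$.

In case (c), (20) gives $\varepsilon_j\le C\eta^\gamma$ for $j\le k+1$, so

$$\Gamma_{k+1}\le C\big(\eta^{2\gamma-p}+\eta^{\gamma-p(1-\gamma/2)}\big).$$

In case (b), (21) gives $\varepsilon_j\le C(\eta\sqrt N)^\gamma$ for $j\le k+1$, so

$$\Gamma_{k+1}\le C\big(\eta^{2\gamma-p(1+\gamma)}+\eta^{\gamma-p(1-\gamma/2)}\big).$$

We have $p<2$ in case (c) and $p<1$ in case (b). In either case, all these exponents are positive once $\gamma$ is fixed close enough to one. For small $\eta$ the induction therefore closes, and (23) proves (b) and (c).

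For Theorem 3.3, part (a) gives $\tau(\eta)\ge c\log(1/\eta)$. In (b) and (c), the error up to round $\eta^{-p}$ is $O(\eta^{1-p/2})$, which tends to zero. So the collapse time exceeds $\eta^{-p}$ for every admissible $p$ and all small $\eta$. Together with Section B.4, this proves Theorem 3.3. □

### B.7. Proof of Theorem 3.9

Let $B$ be the closed ball that supports $\mu$. All fields and flows are bounded in every $C^m$ on bounded sets, uniformly over $\Theta$. Inequality (17) still holds, by (14). Solutions of analytic ODEs depend analytically on parameters and $B$ is compact, so $F(\theta)=\mathcal E(v_\theta)$ is real-analytic.

Łojasiewicz's inequality [24] states that near each zero of an analytic function $F$, one has $\|\nabla F\|\ge c|F|^{1-\omega}$ for some $\omega\in(0,\frac12]$. Cover the zeros of $F$ in $\Theta$ by finitely many such neighborhoods. This gives $\omega,c,\eta_1>0$ with

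$$\|\nabla F(\theta)\|\ge cF(\theta)^{1-\omega}\qquad\text{whenever }\theta\in\Theta\text{ and }F(\theta)\le\eta_1 . \tag{24}$$

Fix $\gamma<1$ with $\gamma>\max\{\frac12,1-2\omega\}$.

Suppose that $\mathcal E_k\le\eta_0$, and write $v=v_{k+1}$, $E=\mathcal E_{k+1}$ and $D=D_k$. By (17), $E$ and $D$ are small when $\eta_0$ is small.

**The defect.** Apply (15) on $[0,1]\times B$ to $g(t,\Phi_tz)$ and to $\Phi_tz-y_t$, using (18) and (19). The curl is zero, so $e_v\le CE^{\gamma/2}$ on the trajectories that start in $B$. These trajectories lie within $CE^{\gamma/2}$ of their chords. Also, $\sup_B\|T_{k+1}-T_k\|\le CD^\gamma$ by (15).

Since $\nabla g$ is Lipschitz on bounded sets, we obtain two bounds. On the chords of $v$ we have $e_v\le CE^{\gamma/2}$. On all the chords needed in Lemma 3.6 with $x=T_kz$, we have $e_v\le C(E^{\gamma/2}+D^\gamma)$. Integrating (5) gives

$$E+cD^2\le\mathcal E_k+C(E^\gamma+D^{2\gamma})E . \tag{25}$$

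**The step length.** The gradient of $F(\theta)=\int\ell_{v_\theta}(z,T_{v_\theta}z)\,d\mu$ at $\theta_{k+1}$ has two parts. The first differentiates the field with the pairs held fixed. By stationarity it vanishes on the old pairs, so on the new pairs its norm is at most $CD$. The second differentiates the endpoint. By (13),

$$\|\nabla_x\ell_v(z,T_vz)\|\le CE^{\gamma/2}\,\ell_v(z,T_vz)^{1/2},$$

so this part has norm at most $CE^{(1+\gamma)/2}$. Since $(1+\gamma)/2>1-\omega$, inequality (24) gives, for small $\eta_0$,

$$D_k\ge c\,\mathcal E_{k+1}^{1-\omega}. \tag{26}$$

By (26), $E^{1+\gamma}\le CE^{\gamma-1+2\omega}D^2$ and $D^{2\gamma}E\le CD^{2\gamma+1}$. Both are small multiples of $D^2$, so (25) reduces to

$$\mathcal E_k-\mathcal E_{k+1}\ge cD_k^2 . \tag{27}$$

In particular $\mathcal E_{k+1}\le\eta_0$. By induction, (26) and (27) hold for every $k$.

**Summation.** If $\mathcal E_k=0$, then $D_j=0$ for all $j\ge k$. Otherwise, for $k\ge1$, concavity together with (26) and (27) gives

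$$\mathcal E_k^\omega-\mathcal E_{k+1}^\omega\ge\omega\,\mathcal E_k^{\omega-1}(\mathcal E_k-\mathcal E_{k+1})\ge c\,D_k^2/D_{k-1}.$$

In both cases, $2D_k\le D_{k-1}+C(\mathcal E_k^\omega-\mathcal E_{k+1}^\omega)$. Summing over $k\ge1$ and using $D_0\le C\mathcal E_0^{1/2}$ yields

$$\sum_{k\ge0}D_k\le C\mathcal E_0^\omega .$$

Thus $T_k$ converges in $L^2(\mu)$, and $W_2(\nu_k,\nu_0)\le C\mathcal E_0^\omega$ for all $k$. Finally, $D_k\to0$, so $\mathcal E_k\to0$ by (26). □

The bound on $W_2(\nu_k,\nu_0)$ uses only the first $k$ rounds. It therefore also holds for finite runs, for as long as the parameters remain in $\Theta$. This is the form of the conclusion that the rotated example of Section 4 violates.
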